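\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Determinate success functions in large contests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which success functions rule out multiple equilibria in contests with a continuum of agents. Agents are heterogeneous, have strictly convex effort costs, and produce a real-valued quality equal to effort plus an uncertain ability. Success functions are smooth and increase from zero to one in own quality. We call a success function determinate if no such population has two strict equilibria. With voluntary participation, a success function is determinate if and only if it adds independent, identically distributed noise to quality and rewards those who pass a market clearing cutoff. With compulsory participation the only other possibility is Lasry--Lions monotonicity, which is feasible exactly when at most half of the agents win. We also give a strategic characterization of general random performance functions through entry games, and apply the results to prize structures, common shocks, and large finite contests.
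\end{abstract}

\bigskip

\begin{quote}
``Multiple equilibria are not necessarily useless but, from the standpoint of any exact science, the existence of a `uniquely determined equilibrium (set of values)' is, of course, of the utmost importance\ldots''

\hfill In: \emph{History of Economic Analysis}, Joseph A. Schumpeter, 1954
\end{quote}

\newpage

\section{Introduction}\label{sec-introduction}

A model of a contest is built around a \emph{Contest Success Function (CSF)}, the rule that turns the agents' choices into probabilities of winning. Statements about the effect of prizes, noise or heterogeneity on effort are most useful when the resulting game has a single equilibrium outcome. The usual practice is to choose a convenient CSF and then look for conditions under which this is so. We reverse the order, and ask which CSFs exclude multiplicity whoever the contestants happen to be.

We work in the large contest framework of \citet{azrieli2024success}. They axiomatize \emph{Random Performance Functions (RPFs)}, under which an agent wins when a noisy measure of their performance passes a market clearing cutoff. The leading special case is the Additive RPF, the continuum version of the tournament of \citet{lazear1981rank}. Their key axioms are a co-monotonicity condition for general RPFs and two shift invariance conditions for additive ones. Such axioms describe what these functions look like, but leave open whether anything in the game itself sets them apart.

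The main result is that something does. Consider populations in which the quality of an agent's submission, a real number, is the sum of effort and a possibly uncertain ability, and effort costs are strictly convex. Call a CSF \emph{determinate} if no such population has two strict equilibria. We assume only that the CSF spends its budget and is \emph{regular}: it is smooth, and it increases from zero to one in own quality. It need not come from a ranking or from any model of noise. Theorem \ref{thm-main} shows that when participation is voluntary, a regular CSF is determinate if and only if it is an Additive RPF. Thus the existence of a cutoff, the additivity of noise, and the fact that the noise does not depend on the competition all follow from one requirement on equilibria. In the additive case much more is true: every population has an equilibrium, and the equilibrium cutoff and payoffs are unique, with no second order condition.

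The theorem also covers compulsory participation. Here there is exactly one other way to be determinate, namely the monotonicity condition of \citet{lasry2007mean}, which we call Congestion. A regular CSF with this property exists if and only if at most half of the agents win. As an application, among rank-order tournaments with compulsory participation, additive noise with a positive continuous density vanishing at infinity, and a prize schedule that is a smooth function plus finitely many jumps, the determinate ones are precisely those whose schedule is convex or pass--fail. In particular, any schedule with two distinct positive prizes and a zero prize admits a population with two strict equilibria.

Theorem \ref{thm-entry} turns to games in which agents decide only whether to enter. It needs no differentiability, but concerns a family of CSFs, one for each success rate, that is continuous and increases from zero to one in both quality and the success rate. Such a family is an RPF if and only if it is determinate in entry games and the chance that one agent outranks another does not depend on the rest of the field. We view the two theorems as a strategic foundation for the two classes of \citet{azrieli2024success}. They are statements about guarantees: a CSF that is not determinate may well have a unique equilibrium for a particular population. Remark \ref{remark-scope} describes the populations that we use.

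The axiomatic study of CSFs goes back to \citet{skaperdas1996contest}. Sufficient conditions for uniqueness with finitely many agents and ratio-form CSFs are given by \citet{szidarovszky1997existence} and \citet{cornes2005asymmetric}. Continuum contests with noisy performance are solved through their cutoffs by \citet{morgan2018ponds}, \citet{morgan2022limits} and \citet{adda2024grantmaking}, and \citet[Proposition 3]{azrieli2024success} prove uniqueness for identical agents with concave payoffs. Our uniqueness proof for Additive RPFs is a cutoff argument of the same kind; the main contribution is the converse. Contestants with uncertain abilities drawn from different distributions appear in \citet{bastani2022simple}.

That Congestion yields uniqueness is well known from mean field games \citep{lasry2007mean} and population games \citep{hofbauer2009stable}. \citet{bayraktar2016rank} observe that convex rank-based rewards have this property; see also \citet{bayraktar2019large}. \citet{bardi2019non} show by examples that the condition is essentially sharp in certain mean field games, \citet{graber2023monotonicity} compare it with alternative conditions, and \citet{graber2024remarks} proves that displacement monotonicity is necessary for uniqueness in a class of potential games. An older converse of this type is Scarf's observation that the weak axiom of revealed preference is needed if competitive equilibrium is to be unique for every technology \citep[see][]{kehoe1985multiplicity}. These converses deliver an inequality. In a contest, market clearing allows us to go further and obtain a functional form.

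\section{Contest success functions}\label{sec-CSF}

A continuum of agents compete for identical prizes, and the budget suffices for a mass $k\in(0,1)$ of winners. Each participant makes a submission of some \emph{quality} $x\in\RR$. The \emph{competition} is the measure $p$ that describes the qualities of all submissions. We consider two regimes. In an \emph{open} contest agents may stay out, and $\Delta$ denotes the set of Borel measures $p$ on $\RR$ with $k<p(\RR)\le 1$. In a \emph{closed} contest a unit mass of agents must participate, and $\Delta$ is the set of Borel probability measures on $\RR$. In both cases $\Delta$ is convex, and we endow it with the total variation distance.

We write $\ip{\nu}{g}=\int g\,d\nu$ for a finite signed measure $\nu$ and a bounded measurable function $g$, and we identify an integrable function with the measure that has it as a density. The Dirac measure at $x$ is $\delta_x$. The space of continuous functions on $\RR$ that vanish at $\pm\infty$ is $C_0$.

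\begin{definition}\label{def-CSF}
A CSF assigns to each $p\in\Delta$ a measurable function $W_p:\RR\to[0,1]$ such that
\begin{equation}\label{eqn-clearing}
\ip{p}{W_p}=k.
\end{equation}
\end{definition}

Here $W_p(x)$ is the probability that quality $x$ wins against $p$. In an open contest we set $W_p\equiv1$ when $p(\RR)\le k$. For open contests this is the definition of \citet{azrieli2024success}, with $\RR$ in place of $(0,\infty)$. We say that $W$ is \emph{regular} if it has the following three properties.

\medskip

\noindent\textbf{Monotonicity:} Each $W_p$ is strictly increasing, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$.

\medskip

\noindent\textbf{$x$-Smoothness:} Each $W_p$ is differentiable and $W_p'\in C_0$.

\medskip

\noindent\textbf{$p$-Smoothness:} There are bounded continuous functions $D_p:\RR^2\to\RR$, depending continuously on $p\in\Delta$ in the supremum norm, such that for all $p_0,p_1\in\Delta$ and $x\in\RR$,
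\begin{equation}\label{eqn-derivative}
W_{p_1}(x)-W_{p_0}(x)=\int_0^1\!\int D_{p_t}(x,y)\,d(p_1-p_0)(y)\,dt,\qquad p_t=(1-t)p_0+tp_1 .
\end{equation}

\medskip

The last property is the usual notion of continuous differentiability with respect to a measure; $D_p(x,y)$ is the marginal effect of rivals of quality $y$ on an agent of quality $x$. We write $D_p\nu$ for the function $x\mapsto\int D_p(x,y)\,d\nu(y)$.

A \emph{population} consists of finitely many groups. Group $i$ has mass $m_i>0$, where $\sum_i m_i=1$ in a closed contest and $\sum_i m_i\le1$ in an open one. Its members choose effort $e$ from a closed interval $E_i$ with minimum $0$, which may be unbounded or equal to $\{0\}$. The cost $c_i:E_i\to[0,\infty)$ is continuous, increasing and strictly convex; $c_i(0)$ is an entry cost. Quality is $e+\xi$, where ability $\xi$ is drawn from a distribution $\pi_i$ and is not known when effort is chosen. A known ability corresponds to a Dirac measure $\pi_i$. Normalizing the value of the prize to one, the payoff from effort $e$ against $p$ is
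$$\int W_p(e+\xi)\,d\pi_i(\xi)-c_i(e).$$
In an open contest there is one more action, staying out, with payoff zero.

A \emph{profile} specifies for each group a measure $\sigma_i$ on $E_i$, of mass $m_i$ in a closed contest and at most $m_i$ in an open one, with the remaining agents staying out. It induces the competition $p=\sum_i\sigma_i*\pi_i$, where $*$ is convolution. A profile is an \emph{equilibrium} if almost every agent's action is optimal against $p$. An equilibrium is \emph{strict} if each group has exactly one optimal action against $p$.

\begin{definition}\label{def-determinate}
A CSF is \emph{determinate} if no population has two distinct strict equilibria.
\end{definition}

This is a weak notion of uniqueness, since it disregards multiplicity that involves indifference. Using it makes the converse results stronger. Proposition \ref{prop-unique} records the more demanding conclusions that hold in the other direction.

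\section{Additive noise}\label{sec-additive}

\begin{definition}\label{def-additive}
A CSF is an \emph{Additive RPF} if there is a continuous and strictly increasing cdf $F$ such that $W_p(x)=1-F(s(p)-x)$ for all $x\in\RR$ and $p\in\Delta$, where the cutoff $s(p)$ is the unique solution of $\int[1-F(s-y)]\,dp(y)=k$.
\end{definition}

\begin{remark}\label{remark-regular}
An Additive RPF is regular whenever $F$ has a positive density $f\in C_0$. Indeed, $s(p)$ is continuous in $p$, and implicit differentiation along a segment gives (\ref{eqn-derivative}) with
$$D_p(x,y)=-\frac{f(s(p)-x)\,[1-F(s(p)-y)]}{\int f(s(p)-t)\,dp(t)} .$$
This is continuous in $p$ in the supremum norm because $f$ and $F$ are uniformly continuous.
\end{remark}

\subsection{Characterization}

We need one more property, the monotonicity condition of \citet{lasry2007mean} for competitions of equal size. It says that when the field moves from $p'$ to $p$, the advantage of the qualities in $p$ over those in $p'$ does not grow.

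\medskip

\noindent\textbf{Congestion:} $\ip{p-p'}{W_p-W_{p'}}\le0$ for all $p,p'\in\Delta$ with $p(\RR)=p'(\RR)$.

\begin{theorem}\label{thm-main}
Let $W$ be a regular CSF.
\begin{enumerate}
\item In an open contest, $W$ is determinate if and only if it is an Additive RPF.
\item In a closed contest, $W$ is determinate if and only if it is an Additive RPF or satisfies Congestion. The second alternative is impossible when $k>1/2$.
\end{enumerate}
\end{theorem}

The idea of the converse is as follows. If Congestion fails, then near some competition there is a change of efforts that is self-reinforcing in the aggregate. Unless this change affects $W_p$ exactly as a translation would, we can divide it between two groups for each of which it is self-reinforcing, and obtain two equilibria. So all changes at that competition must act as translations. Market clearing implies that wherever this happens there is again a self-reinforcing change, and the property therefore spreads over all of $\Delta$.

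\begin{proof}
(If) Let $W$ be a regular Additive RPF. Given a cutoff $s$, a member of group $i$ who exerts effort $e$ wins with probability $G_i(e-s)$, where $G_i(t)=\int[1-F(-t-\xi)]\,d\pi_i(\xi)$. The function $G_i$ is strictly increasing, takes values in $(0,1)$, and is differentiable because $F'$ is bounded by $x$-Smoothness. Assign the cutoff $-\infty$ to a competition with $p(\RR)\le k$. We show that all equilibria have the same cutoff, which implies that there is at most one strict equilibrium.

Suppose two equilibria have cutoffs $s<s'$. Let $e$ and $e'$ be optimal efforts of group $i$ at $s$ and $s'$. We claim that $e$ wins at $s$ with strictly higher probability than $e'$ does at $s'$. This is clear if $s=-\infty$. Otherwise put $d=s'-s$ and suppose, contrary to the claim, that $e+d\le e'$. Then $e+d$ and $e'-d$ lie in $[e,e']\subseteq E_i$, and optimality gives
$$G_i(e-s)-c_i(e)\ge G_i(e'-s')-c_i(e'-d),\qquad G_i(e'-s')-c_i(e')\ge G_i(e-s)-c_i(e+d).$$
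Adding, $c_i(e+d)+c_i(e'-d)\ge c_i(e)+c_i(e')$. If $e+d<e'$ this contradicts strict convexity. If $e+d=e'$, then $e-s=e'-s'$, and optimality implies that $G_i'(e-s)$ is at most the right derivative of $c_i$ at $e$ and at least its left derivative at $e'$. This also contradicts strict convexity, and the claim follows.

In an open contest, a group that has participants at $s'$ can secure a positive payoff at $s$, so all its members participate at $s$. Hence, in either regime, every group with participants at $s'$ has strictly more winners at $s$. This is impossible, since the mass of winners is $k$ at $s'$ and at most $k$ at $s$.

Now let the contest be closed and let $W$ satisfy Congestion. Take two equilibria with competitions $p,p'$ and total costs $C,C'$. Summing the agents' optimality conditions gives
$$\ip{p}{W_p}-C\ge\ip{p'}{W_p}-C',\qquad \ip{p'}{W_{p'}}-C'\ge\ip{p}{W_{p'}}-C .$$
Therefore
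\begin{equation}\label{eqn-two-eq}
\ip{p-p'}{W_p-W_{p'}}\ge0 .
\end{equation}
If the equilibria are distinct and one of them is strict then (\ref{eqn-two-eq}) is strict, contrary to Congestion.

\bigskip

(Only if) We first show that Congestion fails whenever $\Delta$ contains measures of some mass $m<2k$. This covers every open contest, and every closed contest with $k>1/2$. For $p=m\delta_0$ and $p'=m\delta_{-L}$, market clearing gives
$$\ip{p-p'}{W_p-W_{p'}}=2k-mW_{p'}(0)-mW_p(-L)\ge 2k-m-mW_p(-L),$$
which is positive for large $L$ by Monotonicity. It thus remains to prove, in both regimes, that a regular and determinate $W$ that violates Congestion is an Additive RPF. Fix such a $W$.

Let $T$ be the space of infinitely differentiable functions with compact support, $T_+$ its non-negative elements, and $T_0$ its elements with integral zero. We use three simple facts.

First, for $p,p'\in\Delta$ the function $D_p(p'-p)$ is the uniform limit of $(W_{p+t(p'-p)}-W_p)/t$ as $t\downarrow0$, so it belongs to $C_0$. Differentiating (\ref{eqn-clearing}) along the same segment gives $\ip{p'-p}{W_p}+\ip{p}{D_p(p'-p)}=0$. Every $v\in T_0$ is a linear combination of differences $p'-p$ with $p'\in\Delta$, and in an open contest so is every $v\in T$. For all these $v$,
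\begin{equation}\label{eqn-facts}
D_pv\in C_0\qquad\text{and}\qquad \ip{v}{W_p}+\ip{p}{D_pv}=0 .
\end{equation}
Second, $\ip{u}{W_p'}>0$ for every non-zero $u\in T_+$, by Monotonicity. Third, every measure in $\Delta$ is a weak limit of elements of $T_+$ with the same mass.

\medskip

\noindent\textbf{Step 1:} Let $p\in\Delta$ and $v\in T_0$. Let $z\in T_+\cup(-T_+)$, with $z=0$ if the contest is closed, and put $h=D_p(v+z)$. Assume that $\ip{v}{h}>0$, and that $\ip{z}{h}>0$ if $z\ne0$. We claim that $h$ is a multiple of $W_p'$. Suppose not. In this step we split $v$ into two parts, and in the next we use them to construct two strict equilibria.

For $u\in T$ define
$$I(u)=\ip{-u'}{h},\qquad M(u)=\ip{-u'}{W_p'}=\ip{u''}{W_p}.$$
The image of $T_+$ under $(I,M)$ is all of $\RR^2$. Otherwise this convex cone would lie in a half-plane, so there would be $(a,b)\neq(0,0)$ with $\ip{-u'}{ah+bW_p'}\ge0$ for all $u\in T_+$. The function $ah+bW_p'$ would then be non-decreasing. Since it belongs to $C_0$ it would be zero, whereas $h$ and $W_p'$ are linearly independent.

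Since $v\in T_0$, there is $U\in T$ with $-U'=v$, and $I(U)=\ip{v}{h}>0$. Choose $\bar u\in T_+$ with $\bar u+U\ge0$. By the previous paragraph we can add an element of $T_+$ to $\bar u$ so that the sum $u_2$ satisfies $I(u_2)=-I(U)/2$ and $M(u_2)>|M(U)|$. Put $u_1=u_2+U$. Then $u_1,u_2\in T_+$ and
\begin{equation}\label{eqn-split}
u_2'-u_1'=v,\qquad I(u_1)>0>I(u_2),\qquad M(u_1)>0,\qquad M(u_2)>0 .
\end{equation}

\medskip

\noindent\textbf{Step 2:} For small $\varepsilon>0$ consider the following population.
\begin{itemize}
\item Group $i=1,2$ has mass $\varepsilon\int u_i$, ability density $u_i/\int u_i$, and effort set $[0,\varepsilon]$.
\item Group $3$, present only if $z\ne0$, has mass $\varepsilon^2\int|z|$, ability density $|z|/\int|z|$, and effort set $\{0\}$.
\item Group $0$ has mass $(1-\theta)p(\RR)$, where $\theta$ is the total mass of the other groups. Its ability distribution is $p/p(\RR)$, its effort set is $\{0\}$, and its cost is zero.
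\end{itemize}
The remaining costs are specified below. Define two profiles, in both of which groups $0,1,2$ participate. In profile $A$, group $1$ exerts effort $0$, group $2$ exerts effort $\varepsilon$, and group $3$ enters if and only if $z\le0$. In profile $B$, group $1$ exerts effort $\varepsilon$, group $2$ exerts effort $0$, and group $3$ enters if and only if $z\ge0$.

For small $\varepsilon$ the induced competitions $p^A,p^B$ belong to $\Delta$, and they converge to $p$ as $\varepsilon\downarrow0$. The measure $(p^B-p^A)/\varepsilon^2$ has density
$$\frac{u_1(\cdot-\varepsilon)-u_1}{\varepsilon}+\frac{u_2-u_2(\cdot-\varepsilon)}{\varepsilon}+z,$$
which converges in $L^1$ to $v+z$. Hence, by $p$-Smoothness,
\begin{equation}\label{eqn-limit}
(W_{p^B}-W_{p^A})/\varepsilon^2\to h\quad\text{uniformly.}
\end{equation}

For $i=1,2$ and $J=A,B$ let $H_i^J(e)=\int W_{p^J}(x)u_i(x-e)\,dx\big/\int u_i$. This is the winning probability of a member of group $i$ who exerts effort $e$ against $p^J$, and it is strictly increasing in $e$. Differentiating under the integral and using (\ref{eqn-limit}), we get that as $\varepsilon\downarrow0$, uniformly over $e\in[0,\varepsilon]$,
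$$(H_i^J)''(e)\to\frac{M(u_i)}{\int u_i},\qquad \frac{(H_i^B-H_i^A)'(e)}{\varepsilon^2}\to\frac{I(u_i)}{\int u_i}.$$
By (\ref{eqn-split}), for small $\varepsilon$ all four functions $H_i^J$ are strictly convex on $[0,\varepsilon]$, and $(H_1^B-H_1^A)'>0>(H_2^B-H_2^A)'$ on this interval. Set
$$c_i(e)=\frac{H_i^A(e)+H_i^B(e)}{2}-\frac{H_i^A(0)+H_i^B(0)}{2},\qquad i=1,2 .$$
These costs are increasing and strictly convex, with $c_i(0)=0$. Up to a constant, the payoff of group $i$ is $(H_i^B-H_i^A)/2$ against $p^B$ and $(H_i^A-H_i^B)/2$ against $p^A$. The prescribed efforts of groups $1$ and $2$ are therefore uniquely optimal in both profiles. Groups $0,1,2$ strictly prefer to participate, since zero effort is free and wins with positive probability.

Finally, suppose $z\ne0$. By (\ref{eqn-limit}) and $\ip{z}{h}>0$, for small $\varepsilon$ an entrant from group $3$ wins with strictly higher probability in the profile in which this group enters than in the other one. Let $c_3(0)$ be the average of these two probabilities. Then $A$ and $B$ are distinct strict equilibria. This contradicts determinacy and proves the claim of Step 1.

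\medskip

\noindent\textbf{Step 3:} Call $p\in\Delta$ \emph{reinforcing} if $\ip{v}{D_pv}>0$ for some $v\in T_0$, and \emph{rigid} if $D_pv$ is a multiple of $W_p'$ for every $v\in T_0$. We show that the two properties are equivalent.

Suppose $\ip{v}{D_pv}>0$ with $v\in T_0$, and let $\tilde v\in T_0$. The same inequality holds for $v+t\tilde v$ when $t$ is small. By Step 1 with $z=0$, both $D_pv$ and $D_p(v+t\tilde v)$ are multiples of $W_p'$, and hence so is $D_p\tilde v$. Thus $p$ is rigid.

Conversely, suppose $p$ is rigid. The functions $1,W_p,W_p'$ are linearly independent, as is seen from their limits at $\pm\infty$ and from $W_p'\ne0$. So there is $v\in T_0$ with $\ip{v}{W_p}=1$ and $\ip{v}{W_p'}=-1$. Write $D_pv=\lambda W_p'$. By (\ref{eqn-facts}), $1+\lambda\ip{p}{W_p'}=0$, so $\lambda<0$. Therefore $\ip{v}{D_pv}=-\lambda>0$ and $p$ is reinforcing.

\medskip

\noindent\textbf{Step 4:} Every $p\in\Delta$ is reinforcing and rigid. Since Congestion fails, there are $p_0,p_1\in\Delta$ of equal mass such that, with $\nu=p_1-p_0$,
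$$0<\ip{\nu}{W_{p_1}-W_{p_0}}=\int_0^1\ip{\nu}{D_{p_t}\nu}\,dt .$$
So $\ip{\nu}{D_{p_t}\nu}>0$ for some $t$. Approximate $p_0$ and $p_1$ weakly by elements of $T_+$ of the same mass. Their products converge weakly as well, and $D_{p_t}$ is bounded and continuous, so the inequality persists when $\nu$ is replaced by a suitable element of $T_0$. Thus the set of reinforcing competitions is non-empty. It is open in $\Delta$ because $D_p$ is continuous in $p$.

Fix a non-zero $u_*\in T_+$, and note that $\ip{u_*'}{W_p}=-\ip{u_*}{W_p'}\ne0$. Then $p$ is rigid if and only if
$$\ip{u}{D_pv}\,\ip{u_*'}{W_p}=\ip{u_*}{D_pv}\,\ip{u'}{W_p}\qquad\text{for all }u\in T,\ v\in T_0 .$$
By $p$-Smoothness both sides are continuous in $p$, so the set of rigid competitions is closed in $\Delta$. By Step 3 the two sets coincide. Since $\Delta$ is connected, they equal $\Delta$.

\medskip

\noindent\textbf{Step 5:} In an open contest, $D_pu$ is a multiple of $W_p'$ for every $p\in\Delta$ and every $u\in T$. It suffices to consider a non-zero $u\in T_+$. By Step 4 there are $v\in T_0$ and $\lambda\neq0$ with $\ip{v}{D_pv}>0$ and $D_pv=\lambda W_p'$. Put $z=t\lambda u$ and $h=D_p(v+z)$. For small $t>0$ we have $\ip{v}{h}>0$ and
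$$\ip{z}{h}=t\lambda^2\big[\ip{u}{W_p'}+t\ip{u}{D_pu}\big]>0 .$$
By Step 1, $h$ is a multiple of $W_p'$, and hence so is $D_pu$.

\medskip

\noindent\textbf{Step 6:} Fix $p_0\in\Delta$, take any $p_1\in\Delta$, and let $\nu=p_1-p_0$. Approximating $p_0$ and $p_1$ weakly shows that $D_{p_t}\nu$ is a pointwise limit of functions $D_{p_t}v$, with $v\in T_0$ in a closed contest and $v\in T$ in an open one. By Steps 4 and 5 we can therefore write $D_{p_t}\nu=-\lambda(t)W_{p_t}'$. The coefficient $\lambda(t)=\ip{u_*}{D_{p_t}\nu}/\ip{u_*'}{W_{p_t}}$ is continuous in $t$. Let $\Lambda(t)=\int_0^t\lambda$. For every $u\in T$, (\ref{eqn-derivative}) and integration by parts give
$$\frac{d}{dt}\int u(x-\Lambda(t))W_{p_t}(x)\,dx=-\lambda(t)\int\big[u'(x-\Lambda(t))W_{p_t}(x)+u(x-\Lambda(t))W_{p_t}'(x)\big]dx=0 .$$
Hence $W_{p_1}(x)=W_{p_0}(x-\Lambda(1))$ for all $x$. Put $s(p_1)=\Lambda(1)$ and $F(x)=1-W_{p_0}(-x)$. Then $F$ is a continuous and strictly increasing cdf that does not depend on $p_1$, and $W_{p_1}(x)=1-F(s(p_1)-x)$. By (\ref{eqn-clearing}), $s(p_1)$ is the market clearing cutoff. Thus $W$ is an Additive RPF.
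\end{proof}

\begin{remark}\label{remark-scope}
The population in Step 2 has at most four groups. It uses bounded effort sets and a group with no effort choice, and its two equilibria may be close to each other. The proof also relies on quality being unbounded in both directions, and we do not claim the theorem for a half-line. Positive qualities are covered by taking logarithms, in which case ability and noise are multiplicative and costs are convex in log effort.

Uncertain abilities cannot be dispensed with. Let $F$ be as in Remark \ref{remark-regular}, let $\psi$ be smooth, concave and not affine, with $1\le\psi'\le2$, and let $W_p(x)=1-F(s(p)-\psi(x))$ with a market clearing cutoff. This CSF is regular. It is not additive, since otherwise the monotone function $\psi'$ would be periodic. Yet if ability $\xi$ is known, measuring effort by $\psi(e+\xi)-\psi(\xi)$ turns the game into one with an Additive RPF and strictly convex costs, which has at most one strict equilibrium.
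\end{remark}

\subsection{Existence and uniqueness of equilibrium}

For open contests, Theorem \ref{thm-main} and the next result give a dichotomy. Under a regular CSF, either every population has an equilibrium and unique equilibrium payoffs, or some population has two strict equilibria.

\begin{proposition}\label{prop-unique}
Under a regular Additive RPF, in either regime, every population has an equilibrium, and all its equilibria have the same cutoff and the same payoffs. Under Congestion in a closed contest, a strict equilibrium is the only equilibrium; if the Congestion inequality is strict whenever $p\ne p'$, then all equilibria induce the same competition.
\end{proposition}

\begin{proof}
Uniqueness of the cutoff was shown in the proof of Theorem \ref{thm-main}, and the cutoff determines the payoffs. The statements about Congestion follow from (\ref{eqn-two-eq}). It remains to prove existence for an Additive RPF.

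An optimal effort satisfies $c_i(e)\le c_i(0)+1$, so we may take the effort sets to be compact. For $s\in\RR$ let $Z(s)$ be the set of masses of winners that can arise when the cutoff is held at $s$ and all agents act optimally. Since groups can split among optimal actions, $Z(s)$ is a non-empty compact interval, and by the maximum theorem $Z$ has a closed graph. Also, $\max Z(s)\to0$ as $s\to+\infty$.

If $\max Z(s)\ge k$ for some $s$, then there is a largest such $s$, and for this one $k\in Z(s)$. The corresponding profile has $p(\RR)>k$ and $s(p)=s$, so it is an equilibrium. Otherwise, letting $s\to-\infty$ shows that the contest is open and that the groups with $c_i(0)<1$ have total mass at most $k$. It is then an equilibrium for these groups to enter with zero effort and for the others to stay out.
\end{proof}

\section{Random Performance Functions}\label{sec-RPF}

In some contests, such as a call for grant proposals, the main decision is whether to apply. An \emph{entry population} is one in which $E_i=\{0\}$ for every group. We show that asking for determinacy only in such populations leads to general RPFs.

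In this section we drop the smoothness assumptions and let the budget vary. A \emph{family} is a function $w(x,\pi,q)$, the winning probability of quality $x$ when the participants' qualities have probability distribution $\pi$ and a fraction $q\in(0,1)$ of them win. We require that $\int w(x,\pi,q)\,d\pi(x)=q$, and that in each of the variables $x$ and $q$ separately $w$ is continuous and strictly increasing, with limits $0$ and $1$. For each budget $k$ a family defines an open contest by $W_p(x)=w(x,p/p(\RR),k/p(\RR))$. The family is \emph{entry determinate} if there is no budget at which an entry population has two distinct strict equilibria.

\begin{definition}\label{def-RPF}
A family is an \emph{RPF} if there are continuous and strictly increasing cdfs $\{F_x\}_{x\in\RR}$ such that $w(x,\pi,q)=1-F_x(s)$, where $s$ solves $\int[1-F_y(s)]\,d\pi(y)=q$.
\end{definition}

The conditions that \citet{azrieli2024success} impose on the map $x\mapsto F_x(s)$ follow from those imposed on a family.

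\subsection{Characterization}

If $w(x,\pi,q)$ is the probability of ranking in the top fraction $q$, then $\int_0^1w(x,\pi,q)\,dq$ is the expected fraction of rivals that $x$ outranks. The next property says that this fraction is obtained from pairwise comparisons that do not depend on the field. It allows for arbitrary correlation between agents' performances.

\medskip

\noindent\textbf{Pairwise Independence:} There is a measurable $b:\RR^2\to[0,1]$ with $b(x,y)+b(y,x)=1$ such that $\int_0^1w(x,\pi,q)\,dq=\int b(x,y)\,d\pi(y)$ for all $x$ and $\pi$.

\begin{theorem}\label{thm-entry}
A family is an RPF if and only if it is entry determinate and satisfies Pairwise Independence.
\end{theorem}

Step 1 below integrates a revealed preference inequality over budgets, a device related to \citet{hildenbrand1983law}.

\begin{proof}
(Necessity) Let $w$ be an RPF and write $F_\pi=\int F_y\,d\pi(y)$. The substitution $q=1-F_\pi(s)$ gives Pairwise Independence with $b(x,y)=\int(1-F_x)\,dF_y$. Suppose an entry population has equilibria with cutoffs $-\infty\le s<s'$. Every group with entrants at $s'$ enters in full at $s$ and wins there with higher probability. The mass of winners at $s$ then exceeds $k$, a contradiction. So the cutoff is unique and there is at most one strict equilibrium.

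\bigskip

(Sufficiency) For probability measures $\pi,\rho$ define $\phi_{\pi\rho}(q)=\int w(x,\rho,q)\,d\pi(x)$, the winning probability of an agent drawn from $\pi$ in the field $\rho$. Each $\phi_{\pi\rho}$ extends to an increasing homeomorphism of $[0,1]$, and $\phi_{\pi\pi}$ is the identity.

\medskip

\noindent\textbf{Step 1:} We claim that $\phi_{\pi\rho}=\phi_{\rho\pi}^{-1}$. Suppose that $\phi_{\pi\rho}(\phi_{\rho\pi}(q))<q$ for some $q\in(0,1)$. Then there is $r\in(0,1)$ with $\phi_{\rho\pi}(q)<r$ and $\phi_{\pi\rho}(r)<q$. Take $k$ with $k/q+k/r\le1$. Let one group have mass $k/q$, ability distribution $\pi$, and entry cost in $(\phi_{\pi\rho}(r),q)$. Let another have mass $k/r$, ability distribution $\rho$, and entry cost in $(\phi_{\rho\pi}(q),r)$. Entry by either group alone is a strict equilibrium, a contradiction. Hence $\phi_{\pi\rho}\ge\phi_{\rho\pi}^{-1}$. By Pairwise Independence,
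$$\int_0^1\phi_{\pi\rho}=1-\int_0^1\phi_{\rho\pi}=\int_0^1\phi_{\rho\pi}^{-1},$$
so the two continuous functions are equal.

\medskip

\noindent\textbf{Step 2:} Fix $\pi_1,\pi_2,\pi_3$ and abbreviate $\phi_{ji}=\phi_{\pi_j\pi_i}$. We claim that $\phi_{23}=\phi_{21}\circ\phi_{13}$. Define curves $\gamma^i(t)=(\phi_{1i}(t),\phi_{2i}(t),\phi_{3i}(t))$ in $[0,1]^3$. Let $\alpha$ be a probability vector and $\pi=\sum_j\alpha_j\pi_j$. Then $\phi_{\pi\pi_i}(t)=\alpha\cdot\gamma^i(t)$. By Step 1, $\phi_{\pi_i\pi}$ is the cdf of $\alpha\cdot\gamma^i(t)$ when $t$ is uniform on $[0,1]$. Since $\sum_i\alpha_i\phi_{\pi_i\pi}=\phi_{\pi\pi}$ is the uniform cdf, for every integer $n\ge1$ we have
$$\sum_{i=1}^3\alpha_i\int_0^1n\big(\alpha\cdot\gamma^i(t)\big)^{n-1}dt=1 .$$
In other words, the identity
\begin{equation}\label{eqn-flow}
\sum_{i=1}^3\int_0^1\frac{\partial\Psi}{\partial y_i}(\gamma^i(t))\,dt=\Psi(1,1,1)-\Psi(0,0,0)
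\end{equation}
holds for $\Psi(y)=(\alpha\cdot y)^n$. These functions and the constants span all polynomials. A smooth function and its first derivatives can be approximated uniformly on the cube by a polynomial and its derivatives, so (\ref{eqn-flow}) holds for every smooth $\Psi$.

Let $\Gamma\subset[0,1]^2$ be the graph of $\phi_{21}$. As $\Gamma$ is closed, there is a smooth $g:\RR^2\to[0,\infty)$ whose zero set is $\Gamma$. The gradient of $g$ vanishes on $\Gamma$, where $g$ is minimal. Apply (\ref{eqn-flow}) to $\Psi(y)=y_3\,g(y_1,y_2)$. The right-hand side is zero. By Step 1 the first two coordinates of $\gamma^1$ and of $\gamma^2$ lie on $\Gamma$, so the terms $i=1,2$ are zero as well. Hence $\int_0^1g(\phi_{13}(t),\phi_{23}(t))\,dt=0$, and the claim follows by continuity.

\medskip

\noindent\textbf{Step 3:} Taking $\pi_1=\delta_0$, $\pi_2=\delta_x$ and $\pi_3=\pi$ in Step 2 gives $w(x,\pi,q)=w(x,\delta_0,w(0,\pi,q))$. Let $\Phi$ be the standard normal cdf and define
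\begin{equation}\label{eqn-Fx}
F_x(t)=1-w(x,\delta_0,1-\Phi(t)).
\end{equation}
Each $F_x$ is a continuous and strictly increasing cdf. For $s=\Phi^{-1}(1-w(0,\pi,q))$ we have $w(x,\pi,q)=1-F_x(s)$ for all $x$. Integrating with respect to $\pi$ shows that $s$ is the market clearing cutoff.
\end{proof}

\section{Applications}\label{sec-applications}

\subsection{The prize structure}

Consider a closed contest in which performance is quality plus noise, and the noise has cdf $F$ with a positive density $f\in C_0$. An agent who outperforms a fraction $q$ of the field receives $V(q)$, or equivalently wins with probability $V(q)$. We assume that the \emph{schedule} $V$ is non-decreasing and right-continuous, that $V(0)=0$ and $V(1)=1$, and that $V$ is the sum of a continuously differentiable function on $[0,1]$ and finitely many jumps in $(0,1)$. The cdf of performance is $P(t)=\int F(t-y)\,dp(y)$, so the tournament is described by
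$$W_p(x)=\int V(P(x+y))f(y)\,dy .$$
This is a CSF with budget $k=\int_0^1V$. Call $V$ \emph{pass--fail} if it takes only the values $0$ and $1$.

\begin{proposition}\label{prop-prizes}
Under these assumptions the tournament is regular, and it is determinate if and only if $V$ is convex or pass--fail. It satisfies Congestion if and only if $V$ is convex.
\end{proposition}

\begin{proof}
Monotonicity is immediate. A jump of $V$ at $q$ contributes a multiple of the Additive RPF with budget $1-q$, which is smooth by Remark \ref{remark-regular}. The differentiable part $V_0$ contributes $\int V_0'(P(x+y))P'(x+y)f(y)\,dy$ to $W_p'(x)$, and this is in $C_0$ because $P'\in C_0$. It contributes
\begin{equation}\label{eqn-kernel}
\int V_0'(P(t))f(t-x)F(t-y)\,dt
\end{equation}
to $D_p(x,y)$. This is bounded and continuous in $(x,y)$, and it is continuous in $p$ because $V_0'$ is uniformly continuous. So $W$ is regular.

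Suppose $V$ is convex, so that $V=V_0$. For a difference $\nu$ of two probability measures let $A(t)=\int F(t-y)\,d\nu(y)$, which vanishes at $\pm\infty$. By (\ref{eqn-kernel}) and integration by parts,
$$\ip{\nu}{D_p\nu}=\int V'(P(t))A'(t)A(t)\,dt=-\frac12\int A(t)^2\,d\big[V'(P(t))\big]\le0 .$$
Congestion now follows from (\ref{eqn-derivative}).

Conversely, assume Congestion and let $0<a<b<1$ be continuity points of $V$. Let $p=a\delta_{-L^2}+(b-a)\delta_L+(1-b)\delta_{L^2}$, and let $p'$ be the same measure with the middle atom moved from $L$ to $0$. Congestion says that $W_p(L)+W_{p'}(0)\le W_p(0)+W_{p'}(L)$. As $L\to\infty$, both terms on the left converge to $\int V(a+(b-a)F(y))f(y)\,dy$, and the terms on the right converge to $V(a)$ and $V(b)$. Thus
\begin{equation}\label{eqn-HH}
\frac{1}{b-a}\int_a^bV\le\frac{V(a)+V(b)}{2}.
\end{equation}
A jump at $q$ would violate (\ref{eqn-HH}) for $a=q-\varepsilon$, $b=q+2\varepsilon$ and small $\varepsilon$. So $V$ is continuous and (\ref{eqn-HH}) holds for all $0\le a<b\le1$. If $V$ were not convex, it would lie strictly above its chord in the interior of some interval, again violating (\ref{eqn-HH}).

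By Theorem \ref{thm-main} it remains to show that $W$ is an Additive RPF if and only if $V$ is pass--fail. One direction is clear. For the other, suppose $W_p(x)=G(x-s(p))$ with $G$ a continuous and strictly increasing cdf. Let $q\in(0,1)$ be a continuity point of $V$ and let $p_L=q\delta_{-L}+(1-q)\delta_L$. Then $W_{p_L}(x)\to V(q)$ for every $x$. So $G(-s(p_L))$ and $G(1-s(p_L))$ have the same limit $V(q)$, which is possible only if $V(q)\in\{0,1\}$.
\end{proof}

The convex schedules $V(q)=q^r$ with $r\ge1$ have budgets $k=1/(r+1)$. Hence a regular CSF that satisfies Congestion exists in a closed contest for every $k\le1/2$, and the bound in Theorem \ref{thm-main} is sharp.

\subsection{Common shocks}

Suppose that one of finitely many juries is drawn after the agents have decided whether to enter. Jury $\omega$ is drawn with probability $\mu_\omega>0$ and uses a family $w^\omega$ that is an RPF, so the agents face $w=\sum_\omega\mu_\omega w^\omega$. For example, all juries may add normal noise to quality, but with different variances. In this setting multiplicity requires neither uncertain abilities nor a choice of effort.

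\begin{proposition}\label{prop-shocks}
If the families $w^\omega$ are not all equal, then at some budget there is an entry population of two groups with known abilities in which entry by either group alone is a strict equilibrium.
\end{proposition}

\begin{proof}
Suppose there is no such population. The family $w$ inherits Pairwise Independence from the $w^\omega$. Fix $x$, write $\phi=\phi_{\delta_x\delta_0}$ and $\chi=\phi_{\delta_0\delta_x}$, and define $\phi^\omega,\chi^\omega$ in the same way from $w^\omega$. Step 1 in the proof of Theorem \ref{thm-entry} gives $\chi=\phi^{-1}$, and also $\chi^\omega=(\phi^\omega)^{-1}$. By Young's inequality, for $a,b\in[0,1]$,
$$\int_0^a\phi^\omega+\int_0^b\chi^\omega\ge ab,$$
with equality if and only if $b=\phi^\omega(a)$. For $b=\phi(a)$ the average of these inequalities is an equality, because $\chi=\phi^{-1}$. Hence $\phi^\omega(a)=\phi(a)$ for every $\omega$. It follows that $w^\omega(x,\delta_0,\cdot)$ does not depend on $\omega$. By (\ref{eqn-Fx}) all the $w^\omega$ are represented by the same cdfs, so they are equal.
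\end{proof}

\subsection{Finitely many agents}

The multiplicity in Theorem \ref{thm-main} does not depend on the continuum. For each $n$, let $W^n(x,\mathbf y)$ be the probability that quality $x$ wins in a finite contest against the list $\mathbf y$ of rivals' qualities, and assume that it is measurable and symmetric in the rivals. Say that $W^n$ \emph{converges} to $W$ if $W^n(x,\mathbf y^n)\to W_p(x)$ for every $x$ whenever $\frac1n\sum_j\delta_{y^n_j}$ converges weakly to some $p\in\Delta$. Given a population, the $n$th game has $n_i$ agents in group $i$, where $n_i/n\to m_i$, and abilities are drawn independently.

\begin{proposition}\label{prop-finite}
Suppose that $W^n$ converges to a regular CSF that is not an Additive RPF and, if the contest is closed, violates Congestion. Then there is a population whose $n$th game has two strict Nash equilibria for all sufficiently large $n$.
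\end{proposition}

\begin{proof}
The proof of Theorem \ref{thm-main} uses determinacy only to rule out the construction in its Step 2. So this construction can be carried out for $W$. Fix the resulting population and profiles $A,B$.

Consider an agent whose rivals follow profile $J\in\{A,B\}$, and let $\bar W^n(x)$ be the agent's expected winning probability given quality $x$. By the law of large numbers for empirical measures and bounded convergence, $\bar W^n\to W_{p^J}$ pointwise. The payoff from each action therefore converges to its continuum value, so the strict preferences over participation persist for large $n$.

For groups $i=1,2$ the marginal return to effort is $-\int\bar W^n(x)u_i'(x-e)\,dx\big/\int u_i$. Since $u_i\in T$, this converges to $(H_i^J)'(e)$ uniformly on $[0,\varepsilon]$. The function $(H_i^J-c_i)'$ is bounded away from zero on this interval, so the prescribed efforts remain uniquely optimal for large $n$.
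\end{proof}

\end{document}
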